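\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\mathbf{a}}

\title{Completeness Bounds for the Input-Output Construction\\ of Finite State $\rho/\mu$ Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tarraf's input-output construction approximates a plant over finite alphabets by machines $M_i$ that store the last $i$ input-output pairs. Its semi-completeness theorem compares these machines with finite state observers of error gain zero. We extend the comparison to all gains, assuming a strictly positive input weight and optimizing the output maps of the $M_i$. If the set of feasible signals is closed, their gains converge to the optimal gain over all causal observers, with or without finite memory. For every plant, an observer that satisfies its gain inequality with a uniform constant $C$ is matched to within $O(C/i)$. For every plant and unit weights, an $N$-state observer of gain $\gamma$ yields a gain of at most $2\big(\sqrt{\gamma}+\sqrt{\ln N/(i+1)}\big)^2$, and of at most $\log_2N/(i+1)$ when $\gamma=0$. The factor two and both $1/i$ rates are sharp. Our examples also show that the original conclusion, zero gain at a finite index, is false as stated. Finally, for closed plants, if some strictly proper finite state model certifies a controller with a strict margin, then so does $M_i$ for all large $i$.
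\end{abstract}

\section{Introduction}

\subsection{Motivation}

A finite state model can support certified control design only if its error is quantified. In the $\rho/\mu$ framework \cite{T12,T13}, the model predicts the next sensor output. Its error is measured by a gain, the worst-case long-run ratio of accumulated prediction error to accumulated input weight. Tarraf \cite{T13} gave a general construction whose $i^{th}$ model $M_i$ stores the last $i$ input-output pairs. After its initial transient such a model has no clock, and it forgets every observation after $i$ steps. A general observer can count and can remember indefinitely. How much is lost by using only the $M_i$?

The semi-completeness theorem \cite[Theorem 3]{T13} addresses one case. It asserts that if some finite state observer has gain zero, then $M_i$ has gain zero for all large $i$. It says nothing about plants whose optimal gain is positive, about observers with infinite memory, or about the success of controller synthesis. We treat these three questions, and we correct the zero-gain statement.

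\subsection{Overview of the Contribution}

The construction leaves the output map of $M_i$ to the designer. Let $\gamma_i$ be the least gain obtainable by choosing it. We always compare $M_i$ with observers that have the same access to the current input. The first three results assume a strictly positive input weight $\rho$.

\begin{enumerate}
\item \emph{Completeness at every gain} (Theorem \ref{Thm:Complete}). If the set of feasible signals of the plant is closed, $\gamma_i$ converges to the optimal gain over all causal observers. For any plant, an observer that satisfies the gain inequality at level $\gamma$ with a uniform constant $C$ gives $\gamma_i\le\gamma+C/((i+1)\rho_{\min})$. These bounds come with storage functions on the states of $M_i$.

\item \emph{A bound for all plants} (Theorem \ref{Thm:Universal}). Without closedness or uniformity, $\gamma_i$ is bounded in terms of the gain $\gamma$ and the size $N$ of any finite state observer. For unit weights we obtain $\lim_i\gamma_i\le2\gamma$, and $\gamma_i\le\log_2N/(i+1)$ when $\gamma=0$.

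\item \emph{Completeness for control design} (Theorem \ref{Thm:Control}). If the plant is closed and some strictly proper finite state model passes the synthesis test of \cite{T13} with a strict margin, then every sufficiently long $M_i$ does too.

\item \emph{Sharpness} (Section \ref{Sec:Sharp}). The factor two and the constants in both $1/i$ rates are optimal. Positivity of $\rho$ cannot be dropped from the first two results, nor closedness from the convergence statement in the first. A planar switched linear system with a sign sensor has a four-state observer of gain zero although $\gamma_i>0$ for every $i$. Thus \cite[Theorem 3]{T13} is false as stated.
\end{enumerate}

In \cite{T13}, predictions must be consistent with the stored data. Theorem \ref{Thm:Universal} respects this rule. Theorem \ref{Thm:Complete} respects it when all errors cost the same, which is also assumed in the gain hierarchy of \cite[Lemma 4]{T13}. For other error costs, Theorem \ref{Thm:Complete} allows any output symbol as a prediction.

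\subsection{Related Work}

The states of $M_i$ are those of an $l$-complete approximation \cite{MR,SR}. Fan and Tarraf \cite{FT} define the optimal gain over all causal observers, and study when it vanishes for quantized linear systems. They also point out that an observer may make finitely many errors on each trajectory with no common bound on the time of the last error. Our counterexample exploits this distinction. Finite windows are known to suffice in other settings, for example for uniform stabilization of switched linear systems \cite{LD} and, approximately, for partially observed Markov decision processes with a stable filter \cite{KY}. We assume neither linearity nor a forgetting property.

Feder, Merhav and Gutman \cite{FMG} show that long-window predictors are as good as finite state predictors on an individual sequence; see also \cite{MF}. There the window predictor is fitted to the sequence. Here one map must serve all trajectories, and Proposition \ref{Prop:Two} shows that this changes the answer. Schneider and Vodrahalli \cite{SV} remove the clock from a periodically restarted learning algorithm by averaging over restart times, which produces randomized decisions. Theorem \ref{Thm:Universal} combines their averaging with the weighted majority method of Littlestone and Warmuth \cite{LW}, and shows that the weighted majority bound survives the averaging. The volume argument in the accompanying lower bound is familiar from prediction with expert advice \cite{CFHW}.

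Rounding a randomized prediction can double the error, so Theorems \ref{Thm:Complete} and \ref{Thm:Control} need a different rule. Among the restarted copies, we follow the one with the \emph{largest} accumulated excess cost. The condition under which this works is a version of the good window objective of Chatterjee, Doyen, Randour and Raskin \cite{CDRR}. The storage function is a maximum of suffix sums, like Page's CUSUM statistic \cite{Page}. We are not aware of an earlier use of this rule for the present problem.

\subsection{Organization and Notation}

Sections \ref{Sec:Prelim} and \ref{Sec:Setup} fix the setting. Section \ref{Sec:Construction} constructs the output maps, Section \ref{Sec:Complete} proves the three theorems, and Section \ref{Sec:Sharp} gives the lower bounds.

The set of finite words over $\cA$ is $\cA^*$, and $|z|$ is the length of $z$. For a word or sequence $z$ we write $z[s,t)=z(s)\cdots z(t-1)$, with time running from left to right. The symbol $\log$ denotes the binary logarithm and $H$ the binary entropy function.

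\section{Preliminaries}
\label{Sec:Prelim}

\subsection{Plants, Observers and Gains}

As in \cite{T13}, a plant $P$ has the form
\begin{equation}
\label{Eq:Plant}
x(t+1)=f(x(t),u(t)),\qquad y(t)=g(x(t)),\qquad v(t)=h(x(t)),
\end{equation}
with arbitrary initial state $x(0)\in\mathbb{R}^{n_x}$. The input and sensor alphabets $\cU$ and $\cY$ are finite, with $|\cY|\ge2$. No regularity of $f$, $g$ or $h$ is assumed. The control objective is $\sup_T\sum_{t<T}\mu(v(t))<\infty$ for a given real function $\mu$.

Let $\cA=\cU\times\cY$, and let $\cB\subset\cA^{\mathbb{Z}_+}$ be the set of input-output sequences of $P$. A word is \emph{feasible} if it is a prefix of a member of $\cB$. We write $\cL$ for the set of feasible words and $\cL_i$ for those of length $i$. Since every state is a possible initial state, every block of consecutive letters of a feasible word is feasible.

Let $\overline{\cB}$ be the set of sequences all of whose prefixes are feasible. We call $P$ \emph{closed} if $\cB=\overline{\cB}$. A plant with finitely many states up to input-output equivalence is closed: given a sequence in $\overline{\cB}$, one initial state must explain infinitely many of its prefixes.

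Fix an input weight $\rho:\cU\to\mathbb{R}_+$, not identically zero, and an error cost $\ell:\cY\times\cY\to\mathbb{R}_+$ that vanishes exactly on the diagonal. In the notation of \cite{T13}, $\rho=\rho_\Delta$ and $\ell=\mu_\Delta\circ\beta$ with $\mu_\Delta$ positive definite. Let $\rho_{\min},\rho_{\max}$ be the extreme values of $\rho$, and $\ell_{\min},\ell_{\max}$ the extreme off-diagonal values of $\ell$. The cost is \emph{flat} if $\ell_{\min}=\ell_{\max}$. By \emph{unit weights} we mean $\rho\equiv1$ and $\ell_{\min}=\ell_{\max}=1$.

A prediction is a map $d:\cU\to\cY$ from a set $\cD$. In the \emph{strictly proper} convention, used for the $M_i$ in \cite{T13}, $\cD$ consists of the constant maps and is identified with $\cY$. In the \emph{feedthrough} convention, $\cD$ consists of all maps. Either convention may be used, provided it is applied to all observers, including the $M_i$. For $a=(u,y)$ we write $\ell(d,a)=\ell(d(u),y)$ and $\rho(a)=\rho(u)$.

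\begin{defnt}
An observer is a map $\pi:\cA^*\to\cD$. It has $N$ states if it is computed by a deterministic machine with $N$ states and a fixed initial state. Its excess cost at level $\gamma$ on a word $z$ is
\[
S^\pi_\gamma(z)=\sum_{t<|z|}\Big(\ell\big(\pi(z[0,t)),z(t)\big)-\gamma\rho(z(t))\Big).
\]
Its gain $\gamma(\pi)$ is the infimum of the $\gamma\ge0$ such that $\sup_TS^\pi_\gamma(\ba[0,T))<\infty$ for each $\ba\in\cB$. The quantity $\overline\gamma(\pi)$ is defined in the same way with $\overline{\cB}$ in place of $\cB$. We set
\[
\gamma^*=\inf_\pi\gamma(\pi),\qquad \overline\gamma^{\,*}=\inf_\pi\overline\gamma(\pi).
\]
\end{defnt}

The number $\gamma(\pi)$ is the gain of the error system $\Delta$ in \cite{T13}. In particular, the supremum may depend on the trajectory. If it does not, so that $S^\pi_\gamma\le C$ on $\cL$, then $\overline\gamma(\pi)\le\gamma$.

\subsection{The Input-Output Construct}

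The states of $M_i$, $i\ge1$, are the feasible words of length at most $i$ and an absorbing state $q_\emptyset$. The initial state is the empty word. For $q\ne q_\emptyset$, the next state $f_i(q,a)$ consists of the last $\min\{i,|q|+1\}$ letters of $qa$ if that word is feasible, and is $q_\emptyset$ otherwise.

For $z\in\cL$, let $X(z)$ be the set of plant states at time $|z|$ that are compatible with $z$, and let $Y(z)=g(X(z))$. An \emph{output map} $g_i$ assigns a prediction in $\cD$ to each state of $M_i$. It is \emph{admissible} if $g_i(q)$ takes its values in $Y(q)$ for every $q\ne q_\emptyset$. In \cite{T13}, any admissible map may be used.

The performance output $\hat v(t)=h_i(q(t))$ of $M_i$ satisfies $\mu(h_i(q))=c(q)$ for $q\ne q_\emptyset$ and $\mu(h_i(q_\emptyset))=c_{\min}$, where
\[
c(z)=\max_{x\in X(z)}\mu(h(x)),\qquad c_{\min}=\min_x\mu(h(x)).
\]
Following \cite{T13}, we assume that these extrema exist whenever the performance output is used. If $z$ is a suffix of a feasible word $q$, then $X(q)\subseteq X(z)$ and hence $c(q)\le c(z)$.

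\section{Problem Setup}
\label{Sec:Setup}

We attach two numbers to $M_i$: the best gain it can attain, and the best gain that can be certified on its transition graph.

\begin{defnt}
The optimal gain $\gamma_i$ is the least gain of $M_i$ over its finitely many output maps. The certified gain $\Gamma_i$ is the infimum of the $\gamma\ge0$ for which there are an output map $g_i$ and a function $E:\cL_i\to\mathbb{R}$ such that
\begin{equation}
\label{Eq:Storage}
\ell(g_i(q),a)-\gamma\rho(a)\le E(f_i(q,a))-E(q)\qquad\text{whenever }a\in\cA\text{ and } qa\in\cL_{i+1}.
\end{equation}
\end{defnt}

With $J=\max E-E$, condition (\ref{Eq:Storage}) becomes the Bellman inequality of a finite game of the kind in \cite[Theorem 2]{T13}, with the prediction in the role of the control.

\begin{prop}
\label{Prop:Basic}
The sequences $\gamma_i$ and $\Gamma_i$ are nonincreasing, and
\[
\gamma^*\le\gamma_i\le\Gamma_i,\qquad \overline\gamma^{\,*}\le\Gamma_i .
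\]
Every output map can be made admissible without creating a new error on any feasible word. If $\ell$ is flat, restricting to admissible maps changes neither $\gamma_i$ nor $\Gamma_i$.
\end{prop}

\begin{proof}
An output map and a function $E$ for $M_i$ extend to $M_{i+1}$ by ignoring all but the last $i$ letters. This preserves the predictions on feasible words and preserves (\ref{Eq:Storage}), which gives monotonicity. Summing (\ref{Eq:Storage}) gives $S_\gamma^{M_i}\le i\ell_{\max}+\max E-\min E$ on $\cL$. The displayed inequalities follow, since $M_i$ is an observer.

A predicted value outside $Y(q)$ is wrong on every feasible continuation of $q$. Replacing it by a fixed member of $Y(q)$ therefore creates no error. If $\ell$ is flat, it increases no cost.
\end{proof}

\begin{remark}
If $\rho_{\min}>0$, then $E=0$ gives $\Gamma_i\le\ell_{\max}/\rho_{\min}$. For $\ell=\mu_\Delta\circ\beta$, the optimized models thus form a $\rho/\mu$ approximation in the sense of \cite[Definition 7]{T13}. Properties a) and b) there do not depend on the output maps \cite[Lemmas 2 and 3]{T13}, and property c) follows from Proposition \ref{Prop:Basic}. The output-nesting assumption of \cite{T13} is not needed.
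\end{remark}

Our aim is to bound $\gamma_i$ and $\Gamma_i$ by the performance of observers that are not restricted to a window.

\section{Construction of the Output Maps}
\label{Sec:Construction}

\subsection{Inspiration for the Construction}

Suppose that an observer $\pi$ always brings its excess cost to zero or below within $i+1$ steps. Restarting it each time this happens gives a finite state observer of gain at most $\gamma$. The machine $M_i$ cannot imitate this schedule, because the time of the last restart may depend on the entire past.

What $M_i$ can compute is the state and the excess cost of every copy of $\pi$ started within its window. We let it follow the copy whose excess is largest. Any cost that $M_i$ then incurs is also added to that largest excess. Since no copy can accumulate much excess, neither can $M_i$. The number of switches between copies plays no role.

\subsection{Details of the Construction}

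Fix an observer $\pi$, a level $\gamma\ge0$ and a transient length $T_0\in\mathbb{Z}_+$. For $|z|\ge T_0$, put
\[
\sigma(z)=S^\pi_\gamma(z)-S^\pi_\gamma(z[0,T_0)).
\]

\begin{defnt}
\label{Def:Live}
A word $z$ is live if it is feasible, $|z|\ge T_0$, and $\sigma(z[0,t))>0$ for all $t$ with $T_0<t\le|z|$.
\end{defnt}

Let $i\ge\max\{1,T_0\}$ and $q\in\cL_i$. The suffix of $q$ of length $T_0$ is live and has $\sigma=0$. Let $z(q)$ be the live suffix of $q$ with the largest value of $\sigma$, taking the shortest in case of a tie. Define
\begin{equation}
\label{Eq:Rule}
g_i(q)=\pi(z(q)),\qquad E(q)=\sigma(z(q))\ge0 .
\end{equation}
On the other states, $g_i$ is arbitrary. The next lemma holds for every nonnegative $\rho$.

\begin{lemma}
\label{Lemma:Key}
If $i\ge\max\{1,T_0\}$ and no live word has length $i+1$, then the pair (\ref{Eq:Rule}) satisfies (\ref{Eq:Storage}). In particular, $\Gamma_i\le\gamma$.
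\end{lemma}

\begin{proof}
Let $qa\in\cL_{i+1}$, and write $z=z(q)$ and $q'=f_i(q,a)$. The word $za$ is a suffix of $qa$, so it is feasible, and
\[
\sigma(za)=E(q)+\ell(g_i(q),a)-\gamma\rho(a).
\]
It remains to show that $\sigma(za)\le E(q')$. If $\sigma(za)\le0$, this holds because $E\ge0$. Otherwise $za$ is live, so its length is at most $i$. It is then a live suffix of $q'$, and $\sigma(za)\le E(q')$ by definition.
\end{proof}

\begin{remark}
\label{Rem:Valid}
Suppose that $\pi$ makes no error at any time $t\ge T_0$ on any trajectory. At level $\gamma=0$, every live word has length $T_0$, so $\gamma_i=\Gamma_i=0$ for $i\ge\max\{1,T_0\}$. This is the situation covered by the argument given for \cite[Theorem 3]{T13}. The hypothesis of that theorem does not supply such a common time $T_0$.
\end{remark}

\section{Completeness of the Construct}
\label{Sec:Complete}

\subsection{Comparison with Causal Observers}

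\begin{thm}
\label{Thm:Complete}
Consider a plant as in (\ref{Eq:Plant}), and assume $\rho_{\min}>0$.
\begin{enumerate}[a)]
\item The certified gains satisfy $\lim_i\Gamma_i=\overline\gamma^{\,*}$.
\item If the plant is closed, then $\lim_i\gamma_i=\lim_i\Gamma_i=\gamma^*$.
\item If an observer $\pi$ satisfies $S^\pi_\gamma\le C$ on $\cL$ for some $\gamma\ge0$, then for every $i\ge1$,
\[
\gamma_i\le\Gamma_i\le\gamma+\frac{C}{(i+1)\rho_{\min}} .
\]
\end{enumerate}
If $\ell$ is flat, all three statements hold with admissible output maps.
\end{thm}

\begin{proof}
Take $T_0=0$ throughout.

a) Let $\gamma>\overline\gamma^{\,*}$. Choose $\pi$ and $\gamma'$ with $\overline\gamma(\pi)<\gamma'<\gamma$. For each $\ba\in\overline{\cB}$,
\[
S^\pi_\gamma(\ba[0,T))\le S^\pi_{\gamma'}(\ba[0,T))-(\gamma-\gamma')\rho_{\min}T\longrightarrow-\infty .
\]
The live words for $(\pi,\gamma)$ are closed under taking prefixes, so they form a finitely branching tree. An infinite branch would be a member of $\overline{\cB}$ along which $S^\pi_\gamma$ stays positive, which is impossible. By K\"onig's lemma the tree is finite. Lemma \ref{Lemma:Key} gives $\Gamma_i\le\gamma$ for all large $i$. The reverse inequality $\Gamma_i\ge\overline\gamma^{\,*}$ is in Proposition \ref{Prop:Basic}.

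b) For a closed plant $\gamma^*=\overline\gamma^{\,*}$. Now use a) and $\gamma^*\le\gamma_i\le\Gamma_i$.

c) The empty word shows that $C\ge0$. At level $\gamma''=\gamma+C/((i+1)\rho_{\min})$, every $z\in\cL_{i+1}$ has $S^\pi_{\gamma''}(z)\le S^\pi_\gamma(z)-C\le0$. No such word is live, so Lemma \ref{Lemma:Key} gives $\Gamma_i\le\gamma''$.

The last assertion follows from Proposition \ref{Prop:Basic}.
\end{proof}

\subsection{Comparison with Finite State Observers for Arbitrary Plants}

If the plant is not closed, an observer of small gain may have arbitrarily long live words. We then use a different output map. It runs a given finite state observer from each of its states and from each starting time in the window, and takes a weighted vote.

\begin{prop}
\label{Prop:Vote}
Let $M$ be an observer with $N$ states, let $i\ge1$ and let $0<b<1$. There is an admissible output map for $M_i$ with the following property. On every $\ba\in\overline{\cB}$ and for every $T$, the numbers $e_i(T)$ and $e_M(T)$ of errors made by $M_i$ and $M$ before time $T$ satisfy
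\begin{equation}
\label{Eq:Vote}
e_i(T)\le i+\frac{e_M(T)\log\frac1b+\frac{T}{i+1}\log N}{\log\frac{2}{1+b}} .
\end{equation}
\end{prop}

\begin{proof}
For a state $p$ of $M$, let $e(p,z)$ be the number of errors that $M$ makes on $z$ when started at $p$. Put $W(z)=\sum_pb^{e(p,z)}$. For $a=(u,y)$, let $\nu(z,a)$ be the fraction of this sum contributed by those $p$ from which $M$, after reading $z$, predicts $y$ under input $u$. Then
\[
\sum_{y\in\cY}\nu(z,(u,y))=1,\qquad W(za)=W(z)\big(b+(1-b)\nu(z,a)\big).
\]
For $q\in\cL_i$, let $\bar\nu(q,a)$ be the average of $\nu(z,a)$ over the $i+1$ suffixes $z$ of $q$, including the empty one. Let $g_i(q)(u)$ be the first $y$, in a fixed order, that maximizes $\bar\nu(q,(u,y))$. In the strictly proper convention this does not depend on $u$, so $g_i(q)\in\cD$ in both conventions. If $g_i(q)$ errs on $a$, then $\bar\nu(q,a)\le1/2$.

Fix $\ba$. For $s\le t$, let
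\[
\lambda(s,t)=\log\frac{W(\ba[s,t))}{W(\ba[s,t+1))}\ge0 .
\]
If $M_i$ errs at a time $t\ge i$, convexity of $-\log$ gives
\[
\sum_{s=t-i}^t\lambda(s,t)\ge-(i+1)\log\Big(b+(1-b)\bar\nu\big(\ba[t-i,t),\ba(t)\big)\Big)\ge(i+1)\log\frac2{1+b}.
\]
Sum over these times $t<T$ and exchange the order of summation. With $T_s=\min\{s+i+1,T\}$, we obtain
\[
(e_i(T)-i)(i+1)\log\frac2{1+b}\le\sum_{s<T}\ \sum_{t=s}^{T_s-1}\lambda(s,t)=\sum_{s<T}\log\frac{N}{W(\ba[s,T_s))}.
\]
One term of $W(\ba[s,T_s))$ comes from the state that $M$ actually occupies at time $s$. Hence $W(\ba[s,T_s))\ge b^{e_M(T_s)-e_M(s)}$. Each error of $M$ lies in at most $i+1$ of the intervals $[s,T_s)$. The right-hand side is therefore at most $T\log N+(i+1)e_M(T)\log(1/b)$, which proves (\ref{Eq:Vote}). By Proposition \ref{Prop:Basic}, we can make $g_i$ admissible without increasing $e_i(T)$.
\end{proof}

For $\gamma,r\ge0$, define
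\begin{equation}
\label{Eq:Phi}
\varphi(\gamma,r)=\inf_{0<b<1}\frac{\gamma\log\frac1b+r}{\log\frac2{1+b}} .
\end{equation}
This function satisfies
\begin{equation}
\label{Eq:PhiFacts}
\varphi(0,r)=r,\qquad\varphi(\gamma,0)=2\gamma,\qquad\varphi(\gamma,r)\le2\big(\sqrt\gamma+\sqrt{r\ln2}\big)^2 .
\end{equation}
The first identity follows by letting $b\to0$. The second follows from $2/(1+b)\le b^{-1/2}$ and from letting $b\to1$. For the inequality, put $b=e^{-\eta}$, so that $\ln\frac2{1+b}\ge\frac{1-b}2\ge\frac{\eta}{2(1+\eta)}$. The quotient in (\ref{Eq:Phi}) is then at most $2(1+1/\eta)(\gamma\eta+r\ln2)$, and we take the infimum over $\eta>0$.

\begin{thm}
\label{Thm:Universal}
Consider any plant as in (\ref{Eq:Plant}), assume $\rho_{\min}>0$, and let $M$ be an observer with $N$ states. Put
\[
\kappa=\frac{\ell_{\max}}{\ell_{\min}},\qquad r_i=\frac{\ell_{\max}\log N}{(i+1)\rho_{\min}} .
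\]
For every $i\ge1$, some admissible output map gives $M_i$ a gain of at most $\varphi(\kappa\gamma(M),r_i)$. In particular, $\lim_i\gamma_i\le2\kappa\gamma(M)$, and $\gamma_i\le r_i$ if $\gamma(M)=0$.
\end{thm}

\begin{proof}
Fix $b$ and use the map of Proposition \ref{Prop:Vote}. Let $\gamma>\gamma(M)$ and $\ba\in\cB$, and put $R(T)=\sum_{t<T}\rho(\ba(t))$. Then $T\le R(T)/\rho_{\min}$, and $\ell_{\min}e_M(T)-\gamma R(T)$ is bounded above in $T$. The cost of $M_i$ before time $T$ is at most $\ell_{\max}e_i(T)$. By (\ref{Eq:Vote}), this is at most
\[
\frac{\kappa\gamma\log\frac1b+r_i}{\log\frac2{1+b}}\,R(T)
\]
plus a constant independent of $T$. Let $\gamma$ decrease to $\gamma(M)$. There are finitely many admissible maps, so the best of them satisfies the resulting gain bound for every $b$. The last two assertions follow from (\ref{Eq:PhiFacts}).
\end{proof}

\subsection{Completeness for Control Design}

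In this subsection all observers are strictly proper. A \emph{finite state model} is a finite state observer $M$ with a second output $\hat v(t)$, also a function of its state alone, such that $\mu(v(t))\le\mu(\hat v(t))$ along every trajectory of $P$. Each $M_i$ is such a model. A \emph{controller} is a map $K:\cA^*\times\cY\to\cU$. A word or sequence $z$ is \emph{$K$-consistent} if each of its letters $z(t)=(u(t),y(t))$ satisfies $u(t)=K(z[0,t),y(t))$.

\begin{defnt}
A model $M$ certifies $K$ with a margin at level $\gamma$ if there are $\tau,\varepsilon>0$ such that
\begin{equation}
\label{Eq:Test}
\sup_T\Big(\sum_{t<T}\big(\mu(\hat v(t))+\varepsilon\big)-\tau S^M_\gamma(\ba[0,T))\Big)<\infty
\end{equation}
for every $K$-consistent $\ba\in\cA^{\mathbb{Z}_+}$, whether or not the plant can produce it.
\end{defnt}

For $\varepsilon=0$ and $\gamma=\gamma(M)$, this is the synthesis test of \cite[Theorem 1]{T13}. That test ranges over the disturbances $w(t)=\beta(\tilde y(t),y(t))$, which for a given prediction $\tilde y(t)$ correspond bijectively to the outputs $y(t)$.

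\begin{thm}
\label{Thm:Control}
Assume $\rho_{\min}>0$. Suppose that a finite state model $M$ certifies a controller $K$ with a margin at a level $\gamma\ge\overline\gamma(M)$; for a closed plant, this means $\gamma\ge\gamma(M)$. Then for all large $i$ there is a controller of the form
\[
u(t)=K_i(q(t),y(t)),
\]
where $q(t)$ is the state of $M_i$, that $M_i$ certifies with a margin. This holds for every output map of $M_i$ and at every finite level, in particular at the gain of $M_i$. If $K$ does not use the current output, neither does $K_i$.
\end{thm}

\begin{proof}
Let $\tau$ and $\varepsilon$ be as in (\ref{Eq:Test}), and let $\ba\in\overline{\cB}$ be $K$-consistent. With $\delta=\varepsilon/(2\tau\rho_{\max})$, the excess $S^M_{\gamma+\delta}(\ba[0,T))$ is bounded above. Hence $\tau S^M_\gamma(\ba[0,T))-\varepsilon T/2$ is bounded above, and by (\ref{Eq:Test}) so is $\sum_{t<T}(\mu(\hat v(t))+\varepsilon/2)$.

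Every state in $X(\ba[0,t))$ is reached by a trajectory with history $\ba[0,t)$, and that history determines $\hat v(t)$. Therefore $c(\ba[0,t))\le\mu(\hat v(t))$. For feasible $z$, now set
\[
\sigma(z)=\sum_{t<|z|}\big(c(z[0,t))+\varepsilon/4\big).
\]
We have shown that $\sigma(\ba[0,T))\to-\infty$ on every $K$-consistent $\ba\in\overline{\cB}$. Closed loop trajectories are such sequences, so also $c_{\min}+\varepsilon/4<0$.

In this proof, call a word live if it is feasible, is $K$-consistent, and has $\sigma>0$ on each nonempty prefix. The empty word is live. By K\"onig's lemma there are finitely many live words. Let $i$ exceed all their lengths. For a state $q\ne q_\emptyset$ of $M_i$, let $z(q)$ be a live suffix of $q$ that maximizes $\sigma$, and put
\[
K_i(q,y)=K(z(q),y),\qquad E(q)=\sigma(z(q))\ge0 .
\]
At $q_\emptyset$, let $K_i$ be constant.

Consider a letter $a=(K_i(q,y),y)$ that leads from $q$ to a state $q'\ne q_\emptyset$, and write $z=z(q)$. The word $za$ is $K$-consistent. It has length at most $i$, so it is a suffix of $q'$ and is feasible. Either it is live or $\sigma(za)\le0$, and in both cases $\sigma(za)\le E(q')$. Consequently,
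\[
\mu(h_i(q))+\varepsilon/4\le c(z)+\varepsilon/4=\sigma(za)-\sigma(z)\le E(q')-E(q).
\]
A run enters $q_\emptyset$ at most once, and from then on $\mu(\hat v(t))+\varepsilon/4=c_{\min}+\varepsilon/4<0$. It follows that, for $M_i$, the sums $\sum_{t<T}(\mu(\hat v(t))+\varepsilon/4)$ are bounded above on all sequences consistent with $K_i$.

Given a finite level $\gamma'\ge0$, choose $\tau'>0$ with $\tau'\gamma'\rho_{\max}\le\varepsilon/8$. For every output map, $-\tau'S^{M_i}_{\gamma'}(\ba[0,T))\le\varepsilon T/8$. Thus (\ref{Eq:Test}) holds for $M_i$ at level $\gamma'$, with multiplier $\tau'$ and margin $\varepsilon/8$. The gain of $M_i$ is a finite level because $\rho_{\min}>0$.
\end{proof}

\section{Sharpness of the Bounds}
\label{Sec:Sharp}

In all examples, $\cY=\{0,1\}$, each error costs $1$, and $h$ is constant. A plant whose state set has at most the cardinality of $\mathbb{R}$ can be put in the form (\ref{Eq:Plant}) by means of a surjection from $\mathbb{R}$ onto that set and a right inverse. We use this without further comment.

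\subsection{The Zero-Gain Case}

\begin{prop}
\label{Prop:Register}
Let $k\ge2$, $\cU=\{0,1\}$ and $x\in\mathbb{R}^k$, and consider the plant
\[
f(x,0)=x,\qquad f(x,1)=(x_2,\dots,x_k,x_1),\qquad g(x)=\mathbf{1}\{x_1>0\}.
\]
It is closed, and it has a strictly proper observer with $2^k$ states that makes at most $k$ errors on every trajectory. Nevertheless, for every $i\ge1$,
\[
\gamma_i\ge\frac{k-1}{i\rho(0)+k\rho(1)}>0 .
\]
\end{prop}

\begin{proof}
Only the bits $\xi_j=\mathbf{1}\{x_j>0\}$ affect the outputs, so the plant is closed. The observer stores an estimate $\hat\xi\in\{0,1\}^k$ and predicts $\hat\xi_1$. It then overwrites $\hat\xi_1$ with $y$, and rotates $\hat\xi$ if $u=1$. The Hamming distance between $\hat\xi$ and $\xi$ never increases, and it decreases at every error.

Fix an output map for $M_i$, and apply the periodic input with period $0^i1^k$. The state returns to its initial value after each period. In each period the outputs are $i+1$ copies of $\xi_1$ followed by $\xi_2,\dots,\xi_k$, where $\xi$ is the initial pattern. When $\xi_{j+1}$ is due, $1\le j<k$, the window lies inside the current period and depends only on $\xi_1,\dots,\xi_j$. Set $\xi_1=0$, and successively choose each $\xi_{j+1}$ opposite to the prediction made for it. Then $M_i$ makes at least $k-1$ errors in every period, while the input weight of a period is $i\rho(0)+k\rho(1)$.
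\end{proof}

This example has three consequences.
\begin{enumerate}
\item Already for $k=2$, the hypothesis of \cite[Theorem 3]{T13} holds and its conclusion fails for every choice of output maps.
\item For unit weights,
\[
\frac{k-1}{i+k}\le\gamma_i\le\frac{k}{i+1}.
\]
The upper bound is Theorem \ref{Thm:Complete}c) with $C=k$, and also Theorem \ref{Thm:Universal} with $N=2^k$. The ratio of the two sides tends to $(k-1)/k$ as $i\to\infty$. Hence neither $1/i$ term can be multiplied by a universal constant smaller than one.
\item For $\rho(0)=0$ and $\rho(1)=1$, we have $\gamma^*=0$ but $\gamma_i\ge(k-1)/k$ for all $i$. The limit statements of Theorems \ref{Thm:Complete} and \ref{Thm:Universal} therefore need $\rho_{\min}>0$.
\end{enumerate}

\subsection{The Case of Positive Gain}

In this subsection $|\cU|=1$ and the weights are unit weights, so we identify letters with output bits. A \emph{rotation plant} has a set of binary words, closed under cyclic rotation, as its states. It outputs the first bit of its state and then rotates the state one place to the left.

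\begin{prop}
\label{Prop:Two}
The rotation plant on all words of odd length has a two-state observer of gain $1/2$, while $\gamma_i=1$ for every $i$. Thus the factor two in Theorem \ref{Thm:Universal} is optimal, and Theorem \ref{Thm:Complete}b) fails without closedness.
\end{prop}

\begin{proof}
Let the observer predict $t\bmod2$. If the output has odd period $n$, the observer errs at exactly one of the times $t$ and $t+n$. Its gain is therefore $1/2$.

Every binary word is feasible. Given $g_i$, the map $q\mapsto f_i(q,1-g_i(q))$ on $\{0,1\}^i$ has a cycle. This cycle yields a nonempty word $w$ such that $M_i$ errs at every time $t\ge i$ on $www\cdots$. Start the plant at $w^j$, with one $0$ appended if needed to make the length odd. Each period has length at most $j|w|+1$ and contains at least $j|w|-i$ errors. Letting $j\to\infty$ gives $\gamma_i\ge1$, and $\gamma_i\le1$ always holds for unit weights.
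\end{proof}

The next result concerns the joint dependence on $\gamma$, $N$ and $i$. It shows that, for large $i$, the amount by which the bound $\varphi$ of Theorem \ref{Thm:Universal} exceeds $2\gamma$ is optimal up to a factor $1-\varphi$. This factor tends to one for small error rates.

\begin{prop}
\label{Prop:Tradeoff}
Let $\gamma\ge0$ and $r>0$ satisfy $\varphi:=\varphi(\gamma,r)<1$, and let
\[
2\gamma<\theta<2\gamma+(1-\varphi)(\varphi-2\gamma).
\]
For every sufficiently large $i$, there is a plant with finitely many states that has an observer of gain at most $\gamma$ with at most $2^{r(i+1)}$ states, and for which $\gamma_i\ge\theta$.
\end{prop}

\begin{proof}
The function $\varphi(\gamma,\cdot)$ is an infimum of affine functions and hence is concave. Since $\varphi(\gamma,0)=2\gamma$ and $\theta<\varphi$,
\[
\varphi(\gamma,(1-\theta)r)\ge2\gamma+(1-\theta)(\varphi-2\gamma)>\theta .
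\]
If $\gamma>0$, substitute $b=\gamma/(\theta-\gamma)$ in (\ref{Eq:Phi}) and rearrange. If $\gamma=0$, use (\ref{Eq:PhiFacts}). In both cases we get
\begin{equation}
\label{Eq:Entropy}
\theta\big(1-H(\gamma/\theta)\big)<(1-\theta)r .
\end{equation}

Put $T=\lceil\theta i/(1-\theta)\rceil$, $n=i+T$ and $m=\lfloor\gamma n\rfloor$. Then $T/n\ge\theta$, and $m/T\to\gamma/\theta<1/2$ as $i\to\infty$. Take the rotation plant on all rotations of the words $0^iz$ with $z\in\{0,1\}^T$. Given $g_i$, choose the bits of $z$ one after another, each opposite to the prediction made from the preceding $i$ bits of $0^iz$. Then $M_i$ makes at least $T$ errors per period, so $\gamma_i\ge\theta$.

To build the observer, let $V\ge\binom Tm\ge2^{TH(m/T)}/(T+1)$ be the size of a Hamming ball of radius $m$ in $\{0,1\}^T$. Draw $\lceil T2^T/V\rceil$ words independently and uniformly. The expected number of words at distance greater than $m$ from all of them is at most $2^Te^{-T}<1$. Hence there is a code $\mathcal C$ of covering radius at most $m$ with
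\[
\log|\mathcal C|\le T\big(1-H(m/T)\big)+O(\log T).
\]

List the rotations of the words $0^iz$, $z\in\mathcal C$, in a cyclic order. The observer works in rounds of $n$ steps. In each round it predicts the current word of the list and counts its errors. It keeps that word if the count is at most $m$, and otherwise moves to the next one. The plant produces the same word in every round, and some listed word is within distance $m$ of it. So the observer eventually makes at most $m$ errors per round, and its gain is at most $m/n\le\gamma$.

The observer stores a listed word, a position and a count, so it has $N\le|\mathcal C|\,n^2(n+1)$ states. By (\ref{Eq:Entropy}),
\[
\limsup_{i\to\infty}\frac{\log N}{i+1}\le\frac{\theta\big(1-H(\gamma/\theta)\big)}{1-\theta}<r. \qedhere
\]
\end{proof}

We close with two examples, again with unit weights, that explain our conventions.

\begin{remark}
The output map must be chosen. Let $x(t+1)=x(t)-1$ on $\mathbb{R}$, with $y=1$ exactly when $0\le x<1$. Always predicting $0$ causes at most one error, so $\gamma_i=0$ and $\Gamma_i\le1/(i+1)$. However, $g_i(0^i)=1$ is admissible and has gain $1$. The upper bound of \cite[Lemma 5]{T13} covers all admissible maps at once, so for this plant it is at least $1$ for every $i$.
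\end{remark}

\begin{remark}
The two conventions for $\cD$ cannot be mixed. Let $\cU=\{0,1\}$, and let the state be an infinite binary sequence whose first bit is the output. If $u=y$ the sequence is shifted, and otherwise it is replaced by the zero sequence. A two-state observer with feedthrough can predict $u(t)$ until its first error and $0$ afterwards, so it errs at most once. Against any strictly proper observer, one can choose $u(t)=y(t)$ opposite to the prediction at every step, which gives gain $1$.
\end{remark}

\section{Conclusions and Future Work}

With a positive input weight and optimized output maps, the input-output construction asymptotically attains the optimal causal gain of every closed plant. For arbitrary plants and flat costs, it asymptotically attains at most twice the gain of any finite state observer, and the factor two is optimal. A finite state observer of gain zero forces convergence at rate $1/i$, but does not force zero gain at a finite index. For closed plants, the construction is also complete among strictly proper finite state models for synthesis with a strict margin.

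Two questions remain open. The first is the exact worst-case gain when $\varphi$ is not small, where Theorem \ref{Thm:Universal} and Proposition \ref{Prop:Tradeoff} leave a gap. The second is which plants admit a version of Theorem \ref{Thm:Control} without a margin.

\end{document}
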